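# Limits of adaptation for meta-learners with multi-valued treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A main reason to prefer two-step meta-learners to the T-learner is that they can adapt to a treatment effect that is simpler than the outcome. We determine how far this advantage extends to $K+1$ treatments. Taken alone, a $\gamma$-smooth contrast between two treatments can be estimated adaptively, at a given covariate value in dimension $d$, with error $(K\log n/n)^{\gamma/(2\gamma+d)}$. We show that a learner that adapts on all contrasts has error $(K^3\log n/n)^{\gamma/(2\gamma+d)}$, and that this is sharp. The same limit binds any rule that merely recommends one treatment. We characterize all attainable error profiles: once $K^3\log n\ge n$, nothing improves on a kernel learner with a fixed bandwidth. For fixed $K$ and $\gamma\le1$ we obtain the exact constant, which is given by a longest tour through the treatments. For integrated error, in contrast, we construct a learner that adapts on all contrasts with no loss in rate.

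## 1. Introduction

Conditional Average Treatment Effects (CATEs) are usually estimated in order to choose a treatment for an individual. With two treatments, this choice rests on one contrast. With $K+1$ treatments it rests on all pairwise contrasts, and these need not be equally complex. Two doses of a drug may differ by a constant, while both differ from surgery in a complicated way.

Acharki et al. (2023) extended the standard meta-learners to this setting and asked how their errors depend on $K$. For a fixed, well-specified basis, they showed that the T-learner has variance of order $(1/\rho(t_k)+1/\rho(t_0))/n$, where $\rho(t)=\mathbb P(T=t)$. This is $K/n$ in a balanced design. They also showed that the naive X-learner then coincides with the T-learner. The natural way to do better is to let the data choose the complexity of each contrast, as two-step learners do for binary treatments.

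In this paper, we identify an obstacle to this improvement. A learner reports $K$ effects against a baseline, so its implied contrasts sum to zero around every cycle of treatments. Suppose that the mean outcome under treatment $k$ is $k(a\psi(x)-b)$, where $\psi$ is a narrow bump of height one at $x_0$ and $0<b\ll a$. Between neighbouring treatments the bump is too small to detect, so an adaptive method prefers $k-1$ to $k$. Between treatments $0$ and $K$ the bump is $K$ times higher, and the method prefers $K$ to $0$. These preferences form a cycle, and one of them must be given up.

**Contributions.** First, we characterize up to constants all pointwise error profiles attainable in a balanced design, for $K$ as large as $n^{1-\alpha}$. Adaptation divides the effective sample size by $K^2$, both for estimation and for recommending one treatment. Second, for fixed $K$, unequal propensities and smoothness at most one, we find the exact asymptotic constant. Third, we show that the loss disappears for the Precision in Estimation of Heterogeneous Effect (PEHE), the integrated criterion by which Acharki et al. compare learners.

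## 2. Related work

**Adaptive CATE estimation.** Künzel et al. (2019), Curth and van der Schaar (2021) and Kennedy (2023) show that two-step learners can exploit a simple binary effect. Minimax rates for binary treatments are studied by Gao and Han (2020), Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026). Kim (2026) adapts to the unknown complexity of one contrast in integrated loss. Kramer et al. (2026) find the effective sample size $n/K$ for mean potential outcomes under many treatments. Lopez and Gutman (2017) point out that separate binary analyses can be intransitive because they target different populations. Here all comparisons concern the same individual, and the propensity score is known.

**The cost of pointwise adaptation.** For one function, adapting at a point costs a logarithmic factor (Lepski, 1990; Brown and Low, 1996; Lepski and Spokoiny, 1997). Cai and Low (2005) describe this cost through a modulus of continuity between two classes, which in our terms corresponds to a cycle of length two. To our knowledge, longer cycles and the resulting polynomial cost have not been studied. Hadiji (2019) obtains a one-parameter family of optimal rates for bandits, where the cause is exploration. The idea that imperceptible differences accumulate into intransitive choices is due to Luce (1956) and Tversky (1969).

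**Joint estimation of several functions.** For a fixed number of Gaussian sequences, Matsuda (2022) shows that blockwise Efron–Morris shrinkage adapts sharply to all linear combinations in integrated loss. At our noise level, the remainder in his oracle inequality is of order $K^2/n$ per block. This exceeds the optimal squared error once $K\gg n^{d/(2\gamma+2d)}$. For pairwise contrasts, and without sharp constants, we reduce the total remainder to $K\log^3 n/n$. We use the $Q$-aggregation criterion (Dai et al., 2012). Blanchard et al. (2024) use a related aggregation across tasks to reduce the risk of each mean.

Section 3 gives the setting, Section 4 the learners and Section 5 the results. Section 6 concludes. All proofs are in the Appendix.

## 3. Problem setting

We label the treatments $0,\dots,K$ and write $N=K+1\ge2$. We observe $n$ independent copies of $(X,T,Y)$, where $Y=Y(T)$. The Generalized Propensity Score (GPS) is $r_k(x)=\mathbb P(T=k\mid X=x)$, with infimum $r_{\min}$ over $k$ and $x$. The response surfaces are $\mu_k(x)=\mathbb E[Y(k)\mid X=x]$, and the contrasts are $\tau_{kl}=\mu_k-\mu_l$. For functions, $\|\cdot\|$ is the $L^2$ norm.

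Fix $L>0$. Let $\mathcal H(\gamma)$ be the class of functions on $[0,1]^d$ whose partial derivatives of order $\lceil\gamma\rceil-1$ are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Let $\mathcal H(\infty)$ be the constants, and set $h^\infty=0$. Fix $0<\gamma_-\le\gamma_+<\infty$ and an interior point $x_0$. Let $\Gamma$ consist of $\infty$ and finitely many points of $[\gamma_-,\gamma_+]$.

**Assumption 3.1 (Model).** $X$ is uniform on $[0,1]^d$ and the GPS is known. The errors $Y(k)-\mu_k(X)$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(X,T)$. Each $\mu_k$ lies in $\mathcal H(\gamma_-)$ and satisfies $\|\mu_k\|_\infty\le1$.

**Assumption 3.2 (Balanced overlap).** For fixed $\kappa\ge1$ and $\alpha\in(0,1)$, we have $1/(\kappa N)\le r_k\le\kappa/N$ and $N\le n^{1-\alpha}$.

A known design strengthens the lower bounds, since they cannot be attributed to estimating the GPS. It is a restriction for the upper bounds.

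A *learner* is any estimator $(\hat\tau_1,\dots,\hat\tau_K)$ of $(\tau_{10},\dots,\tau_{K0})$. Its implied contrasts are $\hat\tau_{kl}=\hat\tau_k-\hat\tau_l$, with $\hat\tau_0=0$. All meta-learners of Acharki et al. have this form. A *rule* is any data-dependent choice of a treatment $\hat k$.

A *profile* is a family of positive tolerances $\varepsilon_{kl}(\gamma)=\varepsilon_{lk}(\gamma)$, $\gamma\in\Gamma$. We write $\varepsilon(\gamma)$ when they do not depend on the pair. A learner *attains* $\varepsilon$ at level $\delta$ if, for every $\mu$ in the model, with probability at least $1-\delta$,

$$|\hat\tau_{kl}(x_0)-\tau_{kl}(x_0)|\le\varepsilon_{kl}(\gamma)\quad\text{for all }k\ne l,\ \gamma\in\Gamma\text{ with }\tau_{kl}\in\mathcal H(\gamma).\tag{1}$$

A rule attains $\varepsilon$ at level $\delta$ if, in the same sense,

$$\mu_l(x_0)-\mu_{\hat k}(x_0)\le\varepsilon_{l\hat k}(\gamma)\quad\text{for all }l\ne\hat k,\ \gamma\in\Gamma\text{ with }\tau_{l\hat k}\in\mathcal H(\gamma).\tag{2}$$

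Thus no competitor may beat the recommended treatment by more than the tolerance for that comparison. If a learner satisfies (1), then $\hat k=\arg\max_k\hat\tau_k(x_0)$ satisfies (2). Lower bounds for rules therefore apply to learners. They also apply to any way of voting among separate pairwise analyses.

Throughout, $n$ is sufficiently large and $n^{-a_0}\le\delta\le0.05$ for a fixed $a_0>0$. Unless stated otherwise, constants $c,C>0$ depend only on $d,\sigma,L,\gamma_\pm,x_0,\kappa,\alpha,a_0$.

## 4. Adaptive meta-learners for multi-valued treatments

### 4.1 Linear pseudo-outcome learners

For a bounded weight function $w$ and pilot estimates $\bar\mu_k$ bounded by one, define

$$A_k(w)=\int w\,\bar\mu_k+\frac1n\sum_{i=1}^n w(X_i)\frac{\mathbf 1\{T_i=k\}}{r_k(X_i)}\big(Y_i-\bar\mu_k(X_i)\big).$$

When $w$ is a kernel centred at $x_0$, the difference $A_k(w)-A_0(w)$ is a kernel M-learner if $\bar\mu=0$, and a kernel DR-learner otherwise. We take $\bar\mu=0$ except in Theorem 5.3.

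### 4.2 The shortest-path learner

This learner targets the point $x_0$. It takes a finite family of weights, a target profile $\varepsilon$, and bounds $B_{kl}(w,\gamma)=B_{lk}(w,\gamma)$. The bounds are chosen so that, with probability at least $1-\delta$,

$$|A_k(w)-A_l(w)-\tau_{kl}(x_0)|\le B_{kl}(w,\gamma)\quad\text{for all }w,k,l,\gamma\text{ with }\tau_{kl}\in\mathcal H(\gamma).\tag{3}$$

Give the directed edge from $k$ to $l$ the possibly negative cost

$$D_{kl}=\min_{\gamma\in\Gamma}\Big\{\varepsilon_{kl}(\gamma)+\max_w\big[A_k(w)-A_l(w)-B_{kl}(w,\gamma)\big]\Big\}.$$

The estimate $\hat\tau_k(x_0)$ is the least cost of a path from $k$ to $0$. This combines the intersection of confidence intervals (Goldenshluger and Nemirovski, 1997) with the classical solution of difference constraints by shortest paths.

A *cycle* is a closed tour through $m\ge2$ distinct treatments. When $m=2$, it uses the same pair twice. Proposition A.3 shows that the learner is well defined and attains $\varepsilon$ if, for every cycle and all labels $\gamma_e\in\Gamma$ on its edges $e$,

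$$\min_w\sum_e B_e(w,\gamma_e)\le\sum_e\varepsilon_e(\gamma_e).\tag{4}$$

In words, the tolerances around each cycle must cover the total error of one common linear learner.

### 4.3 The aggregation learner

This learner targets integrated error. Let $V_j$ be the space of piecewise polynomials of degree less than $\gamma_+$ on dyadic cubes of side $2^{-j}$, and let $p_j=\dim V_j$. Let $W_0=V_0$, and let $W_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$. Put $v_0=N/n$, and let $J$ be the largest integer with $p_J\le1/(v_0\log n)$.

Split the sample in halves. For an orthonormal basis $(e_i)$ of $W_j$, compute $y_{k,j}=\sum_iA_k(e_i)e_i$ on the first half, and $y'_{k,j}$ likewise on the second. For $y\in W_j$, let $G_j(y)=\sum_lq_ly'_{l,j}$, where the probability vector $q$ minimizes

$$F_y(q)=\tfrac12\Big\|y-\sum_lq_ly'_{l,j}\Big\|^2+\tfrac12\sum_lq_l\|y-y'_{l,j}\|^2+\beta_j\sum_lq_l\log q_l,\qquad\beta_j=\frac{v_0p_j}{\log n}.$$

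Set $\hat\mu_k=\sum_{j\le J}G_j(y_{k,j})$ and $\hat\tau_k=\hat\mu_k-\hat\mu_0$. All treatments pass through the same map $G_j$, so treatments that are close in a block receive nearly the same error there.

## 5. Theoretical analysis of the attainable errors

For $\ell>0$, put $v=N\ell/n$. For $v^{1/d}\le h\le1$, define

$$\mathcal E_{h,\ell}(\gamma)=\sqrt{\frac v{h^d}}+\min\Big\{h^\gamma,\ (N^2v)^{\frac{\gamma}{2\gamma+d}}\Big\},$$

where the minimum is zero for $\gamma=\infty$.

**Theorem 5.1.** *Under Assumptions 3.1–3.2, let $\ell_+=\log(N\log n/\delta)$ and $\ell_-=\log^2(1/\delta)/\log(N/\delta)$.*

*(a) For every $h$, a shortest-path learner attains $C\mathcal E_{h,\ell_+}$ at level $\delta$.*

*(b) If a rule attains a profile $\varepsilon(\cdot)$ at level $\delta$, there is an $h$ such that $\varepsilon(\gamma)\ge c\,\mathcal E_{h,\ell_-}(\gamma)$ for all $\gamma\in\Gamma$.*

*(c) Suppose a learner satisfies $\mathbb E(\hat\tau_{kl}(x_0)-\tau_{kl}(x_0))^2\le\varepsilon(\gamma)^2$ for all $\mu,k,l$ and $\gamma\in\Gamma$ with $\tau_{kl}\in\mathcal H(\gamma)$. Then there is an $h$ such that $\varepsilon(\gamma)\ge c\,\mathcal E_{h,1}(\gamma)$ for all $\gamma\in\Gamma$.*

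For $\delta=n^{-a_0}$ we have $\ell_+\asymp\ell_-\asymp\log n$, so (a) and (b) match up to constants. For fixed $\delta$ they match up to logarithms.

**Corollary 5.2.** *Take $\delta=1/n$ and $v=N\log n/n$.*

*(i) Among rules or learners with $\varepsilon(\infty)=O(\sqrt v)$, the best possible order of $\varepsilon(\gamma)$, simultaneously for all finite $\gamma\in\Gamma$, is*
$$\min\Big\{1,\Big(\frac{K^3\log n}{n}\Big)^{\frac\gamma{2\gamma+d}}\Big\}.$$

*(ii) The usual rate $v^{\gamma/(2\gamma+d)}$ is attainable at two fixed, distinct values of $\gamma$ if and only if $K$ is bounded.*

*(iii) If $K^3\log n\ge n$, every attainable profile is attained, up to a constant factor, by a kernel M-learner with a deterministic bandwidth.*

We now allow unequal propensities. Give the edge $\{k,l\}$ the length

$$s_{kl}=\sigma\sqrt{\frac1{r_k(x_0)}+\frac1{r_l(x_0)}}.$$

This is the local form of the T-learner's standard deviation in Theorem 5.3 of Acharki et al. Let $\Lambda_{kl}$ be the length of the *longest* cycle that contains this edge.

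For $\gamma\le1$, let $\psi_\gamma(x)=(1-|x|^\gamma)_+$ on $\mathbb R^d$. This is the classical extremal function of optimal recovery (see Donoho, 1994). Define $h_\gamma(t)$ by $Lh_\gamma(t)^{\gamma+d/2}\|\psi_\gamma\|=t$, and set

$$\omega_\gamma(t)=Lh_\gamma(t)^\gamma=L^{\frac d{2\gamma+d}}\big(t/\|\psi_\gamma\|\big)^{\frac{2\gamma}{2\gamma+d}}.$$

**Theorem 5.3.** *Under Assumption 3.1, fix $K$, $\Gamma$ and a GPS that is continuous at $x_0$ with $r_{\min}>0$. Suppose $\gamma_+\le1$. Let $\delta=n^{-a_0}$ and $z_n=\sqrt{2\log(1/\delta)/n}$.*

*(a) A shortest-path learner attains $\varepsilon_{kl}(\infty)=O(z_n)$ and $\varepsilon_{kl}(\gamma)=(1+o(1))\,\omega_\gamma(\Lambda_{kl}z_n)$ for all finite $\gamma\in\Gamma$.*

*(b) Let $\gamma\in\Gamma$ be finite. If a rule attains a profile with $\max_{k,l}\varepsilon_{kl}(\infty)=o(\omega_\gamma(z_n))$, then $\varepsilon_{kl}(\gamma)\ge(1-o(1))\,\omega_\gamma(\Lambda_{kl}z_n)$ for every pair.*

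The integrated error behaves differently.

**Theorem 5.4.** *Under Assumptions 3.1–3.2, the aggregation learner satisfies*
$$\mathbb E\|\hat\tau_{kl}-\tau_{kl}\|^2\le C\,(K/n)^{\frac{2\gamma}{2\gamma+d}}$$
*for all $k,l$ and $\gamma\in[\gamma_-,\gamma_+]$ with $\tau_{kl}\in\mathcal H(\gamma)$. If $\tau_{kl}$ is constant, the bound is $CK\log^3n/n$.*

The displayed rate is the minimax rate for one regression function from $n/K$ observations (Stone, 1982).

**Outline of the proofs.** The pointwise upper bounds verify condition (4). The lower bounds arrange treatments on a cycle, so that each is beaten by its predecessor under an alternative that the data cannot exclude. Theorem 5.4 rests on the fact that $G_j$ is 2-Lipschitz but almost insensitive to noise.

**Remark 5.5.** The factor $K^2$ requires both cycles and unknown smoothness. For any $K$, the rate $(K\log n/n)^{\gamma/(2\gamma+d)}$ is attainable in each of three cases (Appendix B.1):

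- the pairs are estimated separately;
- only contrasts with the baseline matter;
- the smoothness of each contrast is known.

### 5.1 General comments and insights

**About Theorem 5.1.** The profile $\mathcal E_{h,\ell}$ is the error of a linear learner with bandwidth $h$, except that its bias is capped at $(N^2v)^{\gamma/(2\gamma+d)}$. This cap is the entire worst-case benefit of data-driven tuning, and it disappears as $K$ grows. Acharki et al. found that one two-step learner reduces to a difference of separate fits. By Corollary 5.2(iii), with enough treatments no learner has a better profile than such a difference. Our factor $K^2$ is unrelated to the $K^2$ in their X-learner bound, which multiplies nuisance errors.

**About Theorem 5.3.** A pair treated in isolation has one cycle, of length $2s_{kl}$. With $N$ equally likely treatments, $\Lambda_{kl}=Ns_{kl}$, so the effective sample size is divided by exactly $N^2/4$. For ten treatments, as in the simulations of Acharki et al., the factor is 25. In general, considering tours through all treatments gives

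$$\sqrt2\,\sigma\sum_{j=0}^K r_j(x_0)^{-1/2}\le\Lambda_{kl}\le2\sigma\sum_{j=0}^K r_j(x_0)^{-1/2}.$$

One rare treatment thus degrades the adaptive comparison of two common ones.

*Table 1. Error on a $\gamma$-smooth contrast in a balanced design. In the pointwise rows, $\delta=1/n$ and constant effects must be resolved at the rate $\sqrt{K\log n/n}$.*

| Task | Smoothness | Error |
|---|---|---|
| One contrast at $x_0$ | unknown | $(K\log n/n)^{\gamma/(2\gamma+d)}$ |
| All contrasts at $x_0$ | known | $(K\log n/n)^{\gamma/(2\gamma+d)}$ |
| All contrasts, or one recommendation, at $x_0$ | unknown | $\min\{1,(K^3\log n/n)^{\gamma/(2\gamma+d)}\}$ |
| All contrasts in PEHE | unknown | $(K/n)^{\gamma/(2\gamma+d)}$ |

### 5.2 Practical recommendations

- Tune each CATE separately when only comparisons with the baseline matter.
- For worst-case guarantees on individual decisions among very many treatments, a common amount of smoothing suffices.
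- Leave out of the comparison any rare treatments that are not candidates for recommendation.
- Do not read optimal PEHE on every contrast as evidence of adaptation for a given individual.

## 6. Conclusion

We have determined how much adaptation can improve on linear meta-learners with multi-valued treatments. At a point, the answer is governed by cycles of treatments, and adaptation costs a factor $K^2$ in sample size. In integrated error it costs only a constant over Hölder classes. Our upper bounds assume a known design, and the exact constant covers only fixed $K$ and $\gamma\le1$. We have not studied how this cost combines with that of estimating a rough GPS.

---

# Appendix

- Appendix A contains three preliminary results.
- Appendix B proves Theorem 5.1, Corollary 5.2 and Remark 5.5.
- Appendix C proves Theorem 5.3.
- Appendix D proves Theorem 5.4.

## A. Preliminary results

**Lemma A.1 (Concentration).** *Let the pilots be fixed, with $\max_k\|\bar\mu_k-\mu_k\|_\infty\le\zeta\le2$. Let $k\ne l$ and $V=(\sigma^2+\zeta^2)\int w^2(1/r_k+1/r_l)$. For $u>0$, with probability at least $1-2e^{-u}$,*
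$$\Big|A_k(w)-A_l(w)-\int w\tau_{kl}\Big|\le\sqrt{\frac{2Vu}n}+\frac{C\|w\|_\infty u}{n\,r_{\min}}.$$
*The same holds for $A_k(w)-\int w\mu_k$, with $1/r_l$ omitted from $V$.*

*Proof.* The quantity inside the absolute value is a centred average of i.i.d. copies of
$$U=w(X)\big(\mathbf 1\{T=k\}-\mathbf 1\{T=l\}\big)\frac{Y-\bar\mu_T(X)}{r_T(X)}.$$
Given $(X,T)$, the residual $Y-\bar\mu_T(X)$ is Gaussian with variance $\sigma^2$ and mean at most $\zeta$ in absolute value. Hence $\mathbb EU^2\le V$, and $\mathbb E|U|^p\le\frac{p!}2V(C\|w\|_\infty/r_{\min})^{p-2}$ for integers $p\ge3$. Under these moment conditions, the claim is Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). The case of one treatment is identical. ∎

**Lemma A.2 (Change of measure).** *For two families $\mu,\mu'$ and $u>0$, put*
$$t^2=\frac n{\sigma^2}\sum_k\int r_k(\mu_k-\mu'_k)^2,\qquad\Delta=\frac{u(1+u)}{2\sigma^2}\max_k\|\mu_k-\mu'_k\|_\infty^2.$$
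*The laws of the sample satisfy $\mathbb E_{\mu'}(d\mathbb P_\mu/d\mathbb P_{\mu'})^{1+u}\le\exp(e^\Delta u(1+u)t^2/2)$. For every event $E$,*
$$\mathbb P_{\mu'}(E)\ge\mathbb P_\mu(E)^{1+1/u}\exp\big(-e^\Delta(1+u)t^2/2\big).$$

*Proof.* For one observation, given $(X,T)$, the moment equals $e^Z$ with $Z=u(1+u)(\mu_T-\mu'_T)^2(X)/(2\sigma^2)\le\Delta$. Use $e^Z\le1+e^\Delta Z$, integrate, and take the $n$th power. The second claim follows from Hölder's inequality. ∎

**Proposition A.3.** *Under (4), the shortest-path learner is well defined for all data, and (3) implies (1).*

*Proof.* Take a directed cycle. Let $\gamma_e$ attain the minimum in $D_e$, and let $w$ attain the minimum in (4) for these labels. The differences $A_k(w)-A_l(w)$ cancel around the cycle, so
$$\sum_eD_e\ge\sum_e\varepsilon_e(\gamma_e)-\sum_eB_e(w,\gamma_e)\ge0.$$
There is thus no cycle of negative cost. Least costs exist, $\hat\tau_0(x_0)=0$, and $\hat\tau_k(x_0)\le D_{kl}+\hat\tau_l(x_0)$ for all $k\neq l$.

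If (3) holds and $\tau_{kl}\in\mathcal H(\gamma)$, then $D_{kl}\le\tau_{kl}(x_0)+\varepsilon_{kl}(\gamma)$. Therefore $\hat\tau_{kl}(x_0)-\tau_{kl}(x_0)\le\varepsilon_{kl}(\gamma)$. Exchanging $k$ and $l$ gives the other side. ∎

## B. Attainable profiles in balanced designs

For the relevant $\ell$, write $v=N\ell/n$ and $\lambda(g)=\sqrt{v/g^d}$. Note that $v\le Cn^{-\alpha}\log n$. For finite $\gamma$, let $H_\gamma=(N^2v)^{1/(2\gamma+d)}$, and let $H_\infty=\infty$. Then

$$N\lambda(H_\gamma)=H_\gamma^\gamma\ \ (\gamma<\infty),\qquad H_\gamma\ge v^{1/d},\qquad\mathcal E_{h,\ell}(\gamma)=\lambda(h)+\min(h,H_\gamma)^\gamma.$$

### B.1 Upper bound

**Step 0. Set-up.** Take $\ell=\ell_+$. Choose a bounded $W$ supported in $[0,1]^d-x_0$ such that $\int WP=P(0)$ for all polynomials $P$ of degree less than $\gamma_+$. Use the weights $w_g(x)=g^{-d}W((x-x_0)/g)$, for $g=2^{-j}\in[v^{1/d},1]$.

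**Step 1. Errors of the linear learners.** By Taylor's formula, the bias of $w_g$ over $\mathcal H(\gamma)$ is at most $Cg^\gamma$. Lemma A.1 with $u=3\ell_+$ bounds the stochastic error by $C(\lambda(g)+\lambda(g)^2)$, and $\lambda(g)\le1$. There are at most $N^2(1+\log_2n)$ choices of $(k,l,g)$. By a union bound, (3) holds with probability at least $1-\delta$ for

$$B_{kl}(w_g,\gamma)=C\big(g^\gamma+\lambda(g)\big).\tag{5}$$

**Step 2. The cycle condition.** Take a cycle with $m\le N$ edges and labels $\gamma_e$. Put $g=\min(h,\min_eH_{\gamma_e})$, which lies in $[v^{1/d},1]$. Then $g^{\gamma_e}\le\mathcal E_{h,\ell}(\gamma_e)$ for each edge.

If $g=h$, then $m\lambda(g)\le\sum_e\mathcal E_{h,\ell}(\gamma_e)$. Otherwise $g=H_{\gamma_e}<h$ for some edge $e$, and
$$m\lambda(g)\le N\lambda(g)=g^{\gamma_e}\le\mathcal E_{h,\ell}(\gamma_e).$$
In both cases $\sum_e(g^{\gamma_e}+\lambda(g))\le2\sum_e\mathcal E_{h,\ell}(\gamma_e)$. Rounding $g$ up to a power of two costs a factor at most $2^{\gamma_+}$. So (4) holds for $\varepsilon=C\mathcal E_{h,\ell}$, and Proposition A.3 proves Theorem 5.1(a). ∎

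*Proof of Remark 5.5.* Apply the learner with $h=1$ to two treatments at a time. All cycles then have $m=2$, so Step 2 works with $N^2v$ replaced by $4v$. This gives the separate estimates, including those against the baseline.

If each pair has a known smoothness $\gamma_{kl}$, choose a dyadic $g_{kl}\asymp v^{1/(2\gamma_{kl}+d)}$. Take any vector $(u_k)$ with
$$|u_k-u_l-A_k(w_{g_{kl}})+A_l(w_{g_{kl}})|\le B_{kl}(w_{g_{kl}},\gamma_{kl})\quad\text{for all pairs.}$$
On (3), the vector $(\mu_k(x_0))$ is feasible, and any solution has errors at most twice these bounds. ∎

### B.2 Lower bounds

Take $\ell=\ell_-$ for (b) and $\ell=1$ for (c). Let $\varepsilon_*=\min_\gamma\varepsilon(\gamma)$. Constants belong to every class, so constant contrasts have tolerance $\varepsilon_*$. We first show that, for some $c_1>0$, all finite $\gamma\in\Gamma$, all $g\in(0,1]$ and all integers $2\le m\le N$,

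$$\varepsilon(\gamma)+m\varepsilon_*\ge c_1\min\{g^\gamma,m\lambda(g)\},\qquad\varepsilon_*\ge c_1\sqrt v/2.\tag{6}$$

**Step 0. Set-up.** Fix a smooth, compactly supported $\psi$ with $0\le\psi\le1$ and $\psi(0)=1$. Put $\phi(x)=\psi((x-x_0)/g)$ and $a=c_0\min\{g^\gamma/m,\lambda(g)\}$, where $c_0\le1$ is a small constant. For $0\le b\le ma/(m-1)$ and $\eta\in\{0,1\}^{\{0,\dots,m-1\}}$, define

$$\mu_k^\eta=(k+\eta_k)\,a\phi-kb\quad(k<m),\qquad\mu_k^\eta=-1\quad(k\ge m).$$

Since $ma\le c_0g^\gamma$, these functions are bounded by one. For small $c_0$, they and their differences lie in $\mathcal H(\gamma)\cap\mathcal H(\gamma_-)$.

For $k<m$, let $\eta^{(k)}$ be $\eta$ with $(\eta_{k-1},\eta_k)$ reset to $(1,0)$, where indices are taken modulo $m$. Then

$$\tau_{k-1,k}\equiv b\ \text{ under }\eta^{(k)}\ (k\ge1),\qquad\tau_{m-1,0}(x_0)=ma-(m-1)b\ \text{ under }\eta^{(0)}.\tag{7}$$

The families indexed by $\eta$ and $\eta^{(k)}$ differ in at most two treatments, each by $\pm a\phi$. In Lemma A.2 we therefore have
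$$t^2\le C(n/N)a^2g^d\le Cc_0^2\ell=:t_0^2.$$
Moreover, $a\le v^{\gamma/(2\gamma+d)}$ is polynomially small in $n$. Hence $e^\Delta\le2$ whenever $u=O(\log n)$.

**Step 1. Rules.** Suppose that $\varepsilon(\gamma)+(m-1)\varepsilon_*<ma$. Choose $b>\varepsilon_*$ with $ma-(m-1)b>\varepsilon(\gamma)$.

By (7), recommending $k<m$ violates (2) whenever $\eta=\eta^{(k)}$. Recommending $k\ge m$ always violates (2), because $\tau_{0k}(x_0)\ge1>\varepsilon(\gamma)$. In particular, $\sum_{k<m}\mathbb P_\eta(\hat k=k)\ge1/2$ for every $\eta$.

Let $\eta$ be uniform, so that $\eta=\eta^{(k)}$ has probability $1/4$. By Lemma A.2 and convexity,

$$\delta\ge\frac14\sum_{k<m}\mathbb E_\eta\,\mathbb P_{\eta^{(k)}}(\hat k=k)\ge\frac{e^{-(1+u)t_0^2}}4\,\mathbb E_\eta\sum_{k<m}\mathbb P_\eta(\hat k=k)^{1+1/u}\ge\frac{e^{-(1+u)t_0^2}}{8\,(2N)^{1/u}},$$

where $\mathbb E_\eta$ averages over $\eta$. Take $u=8\log(2N)/\log(1/\delta)$. Then $(2N)^{-1/u}=\delta^{1/8}$ and $(1+u)\ell_-\le16\log(1/\delta)$. For small $c_0$, this gives $(1+u)t_0^2\le\frac18\log(1/\delta)$.

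It follows that $8\delta\ge\delta^{1/4}$, that is, $\delta\ge1/16$. This contradicts $\delta\le0.05$. Hence $\varepsilon(\gamma)+(m-1)\varepsilon_*\ge ma$.

**Step 2. Mean squared error.** Take $b=0$, $\eta=0$ and $u=1$. For small $c_0$, the second moment in Lemma A.2 is at most 4. By Cauchy–Schwarz and (7), under $\eta=0$,

$$\mathbb E|\hat\tau_{k,k-1}(x_0)|\le2\varepsilon_*\quad(1\le k<m),\qquad\mathbb E|\hat\tau_{m-1,0}(x_0)-ma|\le2\varepsilon(\gamma).$$

Since $\hat\tau_{m-1,0}=\sum_{k=1}^{m-1}\hat\tau_{k,k-1}$, we get $ma\le2\varepsilon(\gamma)+2(m-1)\varepsilon_*$.

Steps 1 and 2 prove the first part of (6), with $c_1=c_0/2$. For the second part, repeat them with $m=2$, $g=1$ and $\phi\equiv1$. All contrasts are then constant, so $\varepsilon_*$ replaces $\varepsilon(\gamma)$. This gives $2\varepsilon_*\ge c_1\min\{1,2\sqrt v\}\ge c_1\sqrt v$.

**Step 3. Obtaining the profile.** If $\varepsilon_*\ge c_1/2$, take $h=v^{1/d}$, for which $\mathcal E_{h,\ell}\le2$. Otherwise, by (6), there is an $h\in[v^{1/d},1]$ with $\varepsilon_*=c_1\lambda(h)/2$. This settles $\gamma=\infty$.

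For finite $\gamma$, put $g=\min(h,H_\gamma)$. The ratio $g^\gamma/\lambda(g)$ increases with $g$ and equals $N$ at $H_\gamma$.

- If the ratio is below 2, then $g=h$, and $\varepsilon(\gamma)\ge\varepsilon_*\ge c_1g^\gamma/4$.
- Otherwise, apply (6) with $m=\lfloor g^\gamma/\lambda(g)\rfloor\in[2,N]$. Since $\varepsilon_*\le c_1\lambda(g)/2$, we get $\varepsilon(\gamma)\ge c_1m\lambda(g)/2\ge c_1g^\gamma/4$.

In both cases $\mathcal E_{h,\ell}(\gamma)=\lambda(h)+g^\gamma\le6\varepsilon(\gamma)/c_1$. This proves Theorem 5.1(b) and (c). ∎

### B.3 Proof of Corollary 5.2

Here $\ell_+\asymp\ell_-\asymp\log n$.

(i) The condition on $\varepsilon(\infty)$ forces $h\gtrsim1$ in Theorem 5.1(b). Taking $h=1$ in Theorem 5.1(a) attains the resulting bound.

(ii) Let $\gamma<\gamma'$. The usual rate at $\gamma'$ forces $h\gtrsim v^{1/(2\gamma'+d)}$, so $h^\gamma\gg v^{\gamma/(2\gamma+d)}$. The usual rate at $\gamma$ then requires $N^2v\lesssim v$. The converse follows by taking $h=1$.

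(iii) If $N^2v\ge1$, then $\mathcal E_{h,\ell_\pm}(\gamma)\asymp\lambda(h)+h^\gamma$. This is the bound (5) for the nearest bandwidth in the dyadic grid. ∎

## C. The exact constant

Constants here may also depend on $K$, $\Gamma$ and the GPS.

### C.1 Upper bound

**Step 0. Set-up.** Reserve $\lceil n/\log n\rceil$ observations for the pilots. Partition $[0,1]^d$ into cubes $Q$ of side $1/\lceil n^{1/(4d)}\rceil$. On $Q$, let $\bar\mu_k$ be $A_k(\mathbf 1_Q/|Q|)$, computed on the reserved data with zero pilot and clipped to $[-1,1]$.

By Lemma A.1 and $\mu_k\in\mathcal H(\gamma_-)$, there is a deterministic $\zeta_n\to0$ such that $\max_k\|\bar\mu_k-\mu_k\|_\infty\le\zeta_n$ with probability at least $1-\delta/2$. Condition on such pilots, and use the remaining $(1-o(1))n$ observations.

The weights are $w\equiv1$ and, for each finite $\gamma\in\Gamma$ and each cycle length $\Lambda$,
$$w_{\gamma,\Lambda}(x)=\frac{\psi_\gamma((x-x_0)/h)}{h^d\int\psi_\gamma},\qquad h=h_\gamma(\Lambda z_n).$$
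Their number is bounded, and $h\to0$.

**Step 1. Errors of the linear learners.** Apply Lemma A.1 with $u=\log(1/\delta)+O(1)$. For $w=w_{\gamma,\Lambda}$, continuity of the GPS gives $V=(1+o(1))s_{kl}^2\|w\|^2$. The second term in the lemma is smaller than the first by a factor $O(z_nh^{-d/2})=O(h^\gamma)$. Hence (3) holds with conditional probability at least $1-\delta/2$ for
$$B_{kl}(w,\gamma')=L\int w(x)|x-x_0|^{\gamma'}dx+(1+o(1))\,s_{kl}z_n\|w\|.$$
The first term is zero for $\gamma'=\infty$. For $w\equiv1$, the second term is replaced by $Cz_n$.

On the support of $\psi_\gamma$ we have $|x|^\gamma=1-\psi_\gamma(x)$. So, for $w=w_{\gamma,\Lambda}$,

$$L\int w\,|x-x_0|^\gamma+\Lambda z_n\|w\|=Lh^\gamma\Big(1-\frac{\|\psi_\gamma\|^2}{\int\psi_\gamma}\Big)+Lh^\gamma\frac{\|\psi_\gamma\|^2}{\int\psi_\gamma}=\omega_\gamma(\Lambda z_n).\tag{8}$$

**Step 2. The cycle condition.** Take a labelled cycle of length $\Lambda$. If all labels are $\infty$, then $w\equiv1$ verifies (4) with $\varepsilon_{kl}(\infty)=Cz_n$.

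Otherwise, let $\gamma$ be the smallest label, occurring $j\ge1$ times, and use $w_{\gamma,\Lambda}$. An edge with a larger label $\gamma'$ has bias at most $Lh^{\gamma'}=o(h^\gamma)$. By (8), and since $\Lambda\le\Lambda_e$ for each edge of the cycle,
$$\sum_eB_e(w_{\gamma,\Lambda},\gamma_e)\le(1+o(1))\,j\,\omega_\gamma(\Lambda z_n)\le(1+o(1))\sum_{e:\gamma_e=\gamma}\omega_\gamma(\Lambda_ez_n).$$
There are finitely many labelled cycles, so the $o(1)$ is uniform. Proposition A.3 proves (a). ∎

### C.2 Lower bound

**Step 0. Set-up.** Relabel a longest cycle containing $\{k,l\}$ as $0,\dots,m-1$, with $\{k,l\}=\{m-1,0\}$. With indices modulo $m$, write $s_j=s_{j-1,j}$, $\Lambda=\sum_js_j$ and $\pi_j=r_j(x_0)$.

Fix $\theta\in(0,1)$. Let $h=h_\gamma(\theta\Lambda z_n)$ and $\phi(x)=L(h^\gamma-|x-x_0|^\gamma)_+$. For large $n$,
$$\phi\in\mathcal H(\gamma)\cap\mathcal H(\gamma_-),\qquad\|\phi\|=\theta\Lambda z_n,\qquad\phi(x_0)=\omega_\gamma(\theta\Lambda z_n).$$
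Let $b$ be twice the largest of the tolerances $\varepsilon_e(\infty)$. Define
$$\mu_j=\frac{s_1+\dots+s_j}\Lambda\,\phi-jb\quad(j<m),\qquad\mu_j=-1\quad(j\ge m).$$

For $j<m$, obtain $\mu^{(j)}$ from $\mu$ by changing two functions:
$$\mu^{(j)}_{j-1}=\mu_{j-1}+\frac{\pi_j}{\pi_{j-1}+\pi_j}\frac{s_j}\Lambda\phi,\qquad\mu^{(j)}_j=\mu_j-\frac{\pi_{j-1}}{\pi_{j-1}+\pi_j}\frac{s_j}\Lambda\phi.$$
All coefficients of $\phi$ lie in $[-1,1]$, so these families belong to the model for large $n$. Under $\mu^{(j)}$ with $j\ge1$, we have $\tau_{j-1,j}\equiv b$. Under $\mu^{(0)}$, we have $\tau_{m-1,0}=\phi-(m-1)b$.

**Step 1. Distance to the alternatives.** Between $\mu$ and $\mu^{(j)}$,
$$t^2=(1+o(1))\frac n{\sigma^2}\,\frac{\pi_{j-1}\pi_j}{\pi_{j-1}+\pi_j}\,\frac{s_j^2}{\Lambda^2}\|\phi\|^2=(1+o(1))\,2\theta^2\log(1/\delta).$$

**Step 2. Obtaining the bound.** Suppose that $\varepsilon_{m-1,0}(\gamma)<\phi(x_0)-(m-1)b$ for infinitely many $n$. Recommending $j<m$ then violates (2) under $\mu^{(j)}$. Recommending $j\ge m$ violates (2) under $\mu$, where $\tau_{0j}\equiv1$. So some $j<m$ has $\mathbb P_\mu(\hat k=j)\ge1/(2N)$.

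Fix $u>0$ with $(1+u)\theta^2<1$. Lemma A.2, in which $\Delta\to0$, gives
$$\delta\ge\mathbb P_{\mu^{(j)}}(\hat k=j)\ge(2N)^{-1-1/u}\,\delta^{(1+u)\theta^2+o(1)}.$$
This is false for large $n$. Therefore, eventually,
$$\varepsilon_{kl}(\gamma)\ge\theta^{2\gamma/(2\gamma+d)}\omega_\gamma(\Lambda z_n)-Kb.$$
By assumption $b=o(\omega_\gamma(z_n))$. Letting $\theta\uparrow1$ proves (b). ∎

## D. Error of the aggregation learner

We drop the block index $j$ where possible. For $\theta\in W_j$, put
$$R(\theta)^2=\min_l\|y'_l-\theta\|^2+\beta\log N.$$

**Lemma D.1.** *For all $y,\theta\in W_j$:*

*(i) $\|G(y)-G(\theta)\|\le2\|y-\theta\|$.*

*(ii) $\|G(\theta)-\theta\|\le R(\theta)$.*

*(iii) If $|\langle y-\theta,y'_l-\theta\rangle|\le\nu\|y'_l-\theta\|$ for all $l$, then $\|G(y)-G(\theta)\|^2\le\nu^2(5R(\theta)^2+10\nu^2)/\beta$.*

*Proof.* Let $q$ and $q^*$ minimize $F_y$ and $F_\theta$. The entropy term makes both minimizers unique and strictly positive. The first-order condition for $q$ says that
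$$\langle G(y)-2y,y'_l\rangle+\tfrac12\|y'_l\|^2+\beta\log q_l$$
does not depend on $l$. Subtract the condition for $q^*$, multiply by $q_l-q^*_l$, and sum over $l$:

$$\|G(y)-G(\theta)\|^2+\beta\sum_l(q_l-q^*_l)\log\frac{q_l}{q^*_l}=2\langle y-\theta,G(y)-G(\theta)\rangle.\tag{9}$$

The sum is nonnegative, which gives (i).

Write $R=R(\theta)$, $M=\sum_lq_l\|y'_l-\theta\|^2$ and $M^*=\sum_lq^*_l\|y'_l-\theta\|^2$. Compare $q^*$ with the point mass at the $y'_l$ nearest to $\theta$. Since $\sum_lq^*_l\log q^*_l\ge-\log N$,
$$\tfrac12\|G(\theta)-\theta\|^2+\tfrac12M^*\le R^2.$$
By Jensen's inequality, $\|G(\theta)-\theta\|^2\le M^*$. This gives (ii), and also $M^*\le2R^2$.

For (iii), note that $F_y(q)-F_\theta(q)$ equals $-2\sum_lq_l\langle y-\theta,y'_l-\theta\rangle$, up to a term free of $q$. Comparing $q$ with the same point mass gives
$$\tfrac12M\le R^2+2\nu\sqrt M+2\nu R\le2R^2+\tfrac14M+5\nu^2.$$
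Hence $M+M^*\le10R^2+20\nu^2$.

Let $\chi=\sum_l(q_l-q^*_l)^2/(q_l+q^*_l)$. The logarithmic mean is at most the arithmetic mean, so the sum in (9) is at least $2\chi$. By Cauchy–Schwarz, the right side of (9) satisfies
$$2\sum_l(q_l-q^*_l)\langle y-\theta,y'_l-\theta\rangle\le2\nu\sqrt{\chi(M+M^*)}.$$
Therefore
$$\|G(y)-G(\theta)\|^2\le2\nu\sqrt{\chi(M+M^*)}-2\beta\chi\le\frac{\nu^2(M+M^*)}{2\beta}.\qquad∎$$

### Proof of Theorem 5.4

**Step 0. Set-up.** Let $\theta_{k,j}$ be the projection of $\mu_k$ on $W_j$. Each coefficient of $y'_{k,j}$ is unbiased with variance at most $Cv_0$. Since $\log N\le\log n$,
$$\mathbb E\|y'_{k,j}-\theta_{k,j}\|^2\le Cv_0p_j,\qquad\mathbb ER(\theta_{k,j})^2\le Cv_0p_j.$$

**Step 1. Controlling the noise.** Condition on the second half of the sample. Every $f\in W_j$ satisfies $\|f\|_\infty\le C\sqrt{p_j}\|f\|$ and $\langle y_{k,j},f\rangle=A_k(f)$. For a fixed $f$ and $j\le J$, Lemma A.1 with $u=6\log n$ gives
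$$|\langle y_{k,j}-\theta_{k,j},f\rangle|\le C\big(\sqrt{v_0\log n}+v_0\sqrt{p_j}\log n\big)\|f\|\le\nu\|f\|,$$
where $\nu=C'\sqrt{v_0\log n}$. Let $\Omega$ be the event that this holds with $f=y'_{l,j}-\theta_{k,j}$ for all $k,l$ and $j\le J$. Its conditional probability is at least $1-n^{-3}$. By Lemma D.1(iii),

$$\mathbb E\,\mathbf 1_\Omega\|G_j(y_{k,j})-G_j(\theta_{k,j})\|^2\le Cv_0\Big(\log^2n+\frac{\log^3n}{p_j}\Big).\tag{10}$$

Since $J\le C\log n$ and $p_j$ grows geometrically, these bounds sum over $j$ to at most $Cv_0\log^3n$.

**Step 2. The noiseless contrasts.** Let $\tau^{(j)}=\theta_{k,j}-\theta_{l,j}$ be the projection of $\tau_{kl}$ on $W_j$. By Lemma D.1(i) and (ii),

$$\|G_j(\theta_{k,j})-G_j(\theta_{l,j})-\tau^{(j)}\|\le\min\big\{3\|\tau^{(j)}\|,\ R(\theta_{k,j})+R(\theta_{l,j})\big\}.\tag{11}$$

**Step 3. Obtaining the error upper bound.** Each value of $G_j$ is a convex combination of the $y'_{l,j}$, so $\|\hat\mu_k\|^2\le\sum_{l,j}\|y'_{l,j}\|^2$. This bound depends only on the second half of the sample and has mean at most $CN$. The complement of $\Omega$ therefore contributes at most $CNn^{-3}$ to the risk.

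Fix $j_0\le J$. In (11), use the second bound for $j\le j_0$ and the first for $j>j_0$. Add (10) and the part of $\tau_{kl}$ orthogonal to $V_J$. By orthogonality of the blocks,
$$\mathbb E\|\hat\tau_{kl}-\tau_{kl}\|^2\le C\Big(\inf_{f\in V_{j_0}}\|\tau_{kl}-f\|^2+v_0p_{j_0}+v_0\log^3n\Big).$$

If $\tau_{kl}$ is constant, take $j_0=0$. If $\tau_{kl}\in\mathcal H(\gamma)$, Taylor's formula bounds the infimum by $Cp_{j_0}^{-2\gamma/d}$. Choose $p_{j_0}\asymp v_0^{-d/(2\gamma+d)}$. Since $v_0\le n^{-\alpha}$, for large $n$ we have $j_0\le J$ and $v_0\log^3n\le v_0^{2\gamma/(2\gamma+d)}$. The risk is thus at most $Cv_0^{2\gamma/(2\gamma+d)}$, and $v_0\le2K/n$. ∎
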